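\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Uniform Convergence of Operator-Valued Fourier Feature Maps:\\
A Short Proof without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Minh's theorem that random
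Fourier approximations of an operator-valued kernel converge in Hilbert-Schmidt
norm, uniformly on compact sets. The idea is that a large error at one point
forces a large error on a shrunken copy of the convex hull of the domain. One
application of H\"older's inequality then gives the tail bound, with the original
exponent and constant. No net is constructed, no parameter is optimized, and no
concentration theorem is quoted. As originally stated, the bound is false for sets
of very small diameter. Our inequality holds for every compact set and implies the
original one throughout the range in which the original argument applies. We also
give a direct proof of the accompanying construction of the sampling measure.
\end{abstract}

\section{Introduction}

The subject of this paper is the error made when an operator-valued kernel is
replaced by its random Fourier approximation. The method was introduced for scalar
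kernels in \citep{RR07}, and it was carried over to matrix-valued and
operator-valued kernels in \citep{BDH16,Minh16}. There are two main results in
\citep{Minh16}. The first produces a sampling measure for which the features are
bounded. The second, whose proof is by far the longer, shows that for bounded
features the largest Hilbert-Schmidt error on a compact set has an exponential
tail, under only a first moment condition on the frequencies. Our main purpose is
to simplify the proof of this uniform convergence theorem.

\medskip\noindent{\bf Our contributions}.
\begin{enumerate}
\item {\it Firstly}, we prove the uniform convergence theorem, with its original
hypotheses on the kernel and its original constants, in about one page. Beyond
calculus, we use Fubini's theorem and the inequalities of Jensen, Markov and
H\"older.

\item {\it Secondly}, we repair the statement for very small sets. The bound in
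\citep{Minh16} tends to zero with the diameter of the set, whereas the probability
that it estimates does not. Our proof supplies the missing term.

\item {\it Thirdly}, so that both main results are covered, we obtain the sampling
measure from a single scalar Fourier inversion.
\end{enumerate}

\noindent{\bf Related work}. The closest work is \citep{Minh16}, which contains the
only earlier proof of the theorem known to us. Like \citep{SS15,BDH16}, it follows
the scheme of \citep{RR07}: cover the domain by balls, take a union bound over
their centers, bound the tail of a random Lipschitz constant, and optimize the
radius. For scalar kernels and their derivatives, the same scheme is used under a
first moment condition in \citep[Theorem~5]{SSz15}, where the bound has two terms,
as ours does. Theorem~1 of that paper obtains the optimal rate by chaining, for
scalar kernels and under a second moment condition. We do not address that rate.

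The devices that we combine have been used before. Hyperbolic cosines of Hilbert
space norms go back to \citep{PS86}, see also \citep{Pin94}. The elementary way of
handling them by symmetrization and convexity, in Lemma~\ref{lemma:cosh} and
Eq.~(\ref{eq:product}) below, appears in \citep[Lemma~C.1]{CL26}. Shrinking a
convex set toward an optimal point, in order to bound the volume of the nearly
optimal points, is familiar from random search \citep{ZS92} and from universal
portfolios \citep{BK99}. What we add is the observation that this volume bound,
followed by H\"older's inequality, replaces the whole covering scheme, and that it
loses so little that the elementary pointwise estimate is enough.

\medskip\noindent{\bf Organization}. Section~\ref{section:background} fixes the
setting. Section~\ref{section:main} states the two results and compares our
argument with the earlier one. Complete proofs are in
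Appendix~\ref{section:proofs}.

\section{Background}
\label{section:background}

Let $\cH$ be a real separable Hilbert space with orthonormal basis $\{\e_j\}$. The
Hilbert-Schmidt operators on $\cH$ form a separable Hilbert space $\HS(\cH)$, with
$\|A\|_{\HS}^2=\tr(A^*A)$.

\medskip\noindent{\bf Shift-invariant kernels}. We adopt the setting of
\citep{Minh16}. The kernel is $K(x,t)=k(x-t)$, where the operator-valued function
$k\not\equiv0$ has the Bochner representation
\begin{align}
k(x)=\int_{\R^n}e^{-i\la\omega,x\ra}\,d\mu(\omega)
=\int_{\R^n}\cos\la\omega,x\ra\,d\mu(\omega),\qquad x\in\R^n.
\end{align}
Here $\mu$ is a finite measure, invariant under $\omega\mapsto-\omega$, whose
values are self-adjoint positive operators on $\cH$. The integrals are taken in
the weak sense.

\medskip\noindent{\bf Random Fourier approximation}. Suppose that
$d\mu=\tilde\mu\,d\rho$, with $\rho$ a probability measure and $\tilde\mu$ a
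measurable function whose values are positive operators. Draw
$\omega_1,\dots,\omega_D$ independently from $\rho$. The function $k$ and its
approximation are then
\begin{align}
\label{eq:kD}
k(x)=\bE_\rho[\cos\la\omega,x\ra\,\tilde\mu(\omega)],\qquad
\hat k_D(x)=\frac1D\sum_{j=1}^D\cos\la\omega_j,x\ra\,\tilde\mu(\omega_j).
\end{align}
A feature map for $\hat k_D(x-t)$ is obtained by stacking the operators
$\cos\la\omega_j,x\ra\,(\tilde\mu(\omega_j)/D)^{1/2}$ and
$\sin\la\omega_j,x\ra\,(\tilde\mu(\omega_j)/D)^{1/2}$, $1\le j\le D$.

\section{Bounded Random Feature Maps and Their Convergence}
\label{section:main}

Section~\ref{section:measure} provides a pair $(\tilde\mu,\rho)$ with $\tilde\mu$
bounded. Section~\ref{section:convergence} applies to every such pair, however it
was obtained, and can be read independently.

\subsection{First Main Result: The Sampling Measure}
\label{section:measure}

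The following is the result of \citep[Section~3.4]{Minh16}.

\begin{theorem}[\textbf{Probability Measure Construction}]
\label{theorem:measure}
Suppose that every $k(x)$ is trace class and that $\tr k\in L^1(\R^n)$. Put
\begin{align}
\mu_{\tr}(\omega)=\frac1{(2\pi)^n}\int_{\R^n}e^{i\la\omega,x\ra}\tr k(x)\,dx.
\end{align}
Then $\rho(\omega)=\mu_{\tr}(\omega)/\tr k(0)$ is a probability density. The
measure $\mu$ has a Lebesgue density $\mu(\omega)$ which, for every $\omega$, is a
positive trace class operator with
\begin{align}
\label{eq:trace}
\tr\mu(\omega)=\mu_{\tr}(\omega)\le\frac1{(2\pi)^n}\int_{\R^n}|\tr k(x)|\,dx.
\end{align}
\end{theorem}

In particular, we may take $\tilde\mu(\omega)=\mu(\omega)/\rho(\omega)$ where
$\rho(\omega)>0$, and $\tilde\mu(\omega)=0$ elsewhere. This choice satisfies
$\|\tilde\mu(\omega)\|_{\HS}\le\tr\tilde\mu(\omega)\le\tr k(0)$.

\begin{remark}
In \citep{Minh16} the matrix entries of $k$ are also assumed integrable, and the
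density is chosen with continuous entries $\mu_{jl}$. By continuity, the finite
principal submatrices of this version are positive semidefinite with trace at most
$\mu_{\tr}(\omega)$ at every $\omega$. So it too is trace class and obeys the upper
bound in Eq.~(\ref{eq:trace}) everywhere. It satisfies the equality almost
everywhere, that is, as an identity of measures.
\end{remark}

\subsection{Second Main Result: Uniform Convergence}
\label{section:convergence}

{\bf Assumption 1}. As in \citep[Section~3.5]{Minh16}, we suppose that
\begin{align}
\|\tilde\mu(\omega)\|_{\HS}\le M\quad\rho\text{-almost surely},\qquad
\mb_1=\bE_\rho\big[\|\omega\|\,\|\tilde\mu(\omega)\|_{\HS}\big]<\infty,
\end{align}
and we write $\sigma^2=\bE_\rho\|\tilde\mu(\omega)\|_{\HS}^2\in(0,M^2]$.

\begin{theorem}[\textbf{Uniform Convergence}]
\label{theorem:uniform}
Under Assumption 1, let $\Omega\subset\R^n$ be nonempty and compact, let
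$\epsilon>0$, and put
\begin{align}
q=2\exp\left(-\frac{D\epsilon}{4M}\log\left[1+\frac{M\epsilon}{2\sigma^2}\right]\right),
\qquad s=\frac{8\mb_1\diam(\Omega)}{\epsilon}.
\end{align}
The event $E=\{\sup_{x\in\Omega}\|\hat k_D(x)-k(x)\|_{\HS}\ge\epsilon\}$ satisfies
\begin{align}
\label{eq:main}
\bP(E)\le q+(qs^n)^{\frac1{n+1}}.
\end{align}
Consequently, whenever $s\ge\min\{1,nq\}$,
\begin{align}
\label{eq:minh}
\bP(E)\le a(n)\left(\frac{\mb_1\diam(\Omega)}{\epsilon}\right)^{\frac n{n+1}}
\exp\left(-\frac{D\epsilon}{4(n+1)M}\log\left[1+\frac{M\epsilon}{2\sigma^2}\right]\right),
\end{align}
with $a(n)=2^{\frac{3n+1}{n+1}}\big(n^{\frac1{n+1}}+n^{-\frac n{n+1}}\big)$.
\end{theorem}

Eq.~(\ref{eq:minh}) is exactly the bound of \citep{Minh16}, where it is stated
without any condition on $s$. The proof given there does need one. It bounds the
number of balls of radius $r$ covering $\Omega$ by $(2\diam(\Omega)/r)^n$, and the
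radius that it selects satisfies
\begin{align*}
\left(\frac{2\diam(\Omega)}{r}\right)^{n+1}=\frac{s}{nq}.
\end{align*}
For $s<nq$ this would cover $\Omega$ by fewer than one ball. Thus
Theorem~\ref{theorem:uniform} includes every case that the earlier argument
establishes. The next example shows that no proof can give Eq.~(\ref{eq:minh})
unconditionally.

\begin{example}[\textbf{Sets of very small diameter}]
Take $n=1$, $\cH=\R$, $k(x)=e^{-x^2/2}$, $\tilde\mu=1$, and $\rho$ the standard
normal law. Fix any $D$, and let $\epsilon=1/4$ and $\Omega=[1,1+\delta]$. If all
$|\omega_j|\le1/2$, then $\hat k_D(1)\ge7/8$, while $k(1)<5/8$. Hence
$\bP(E)\ge\rho([-1/2,1/2])^D>0$ for every $\delta>0$. The right side of
Eq.~(\ref{eq:minh}), however, tends to $0$ with $\delta$.
\end{example}

\begin{example}[\textbf{Scalar and separable kernels}]
\label{example:separable}
Let $\tilde\mu$ be constant and let $0\in\Omega$, as happens when $\Omega$ is the
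set of differences of points of a data domain. Then the term $q$ can be dropped
from Eq.~(\ref{eq:main}), and Eq.~(\ref{eq:minh}) holds for every $s$. See
Remark~\ref{remark:separable}.
\end{example}

\noindent{\bf Comparison with the proof in \citep{Minh16}}. The earlier proof rests
on two quoted results, a covering number estimate \citep{CS02} and a Bennett-type
inequality in Hilbert space \citep{SZ07}, the latter based on the martingale
inequalities of \citep{Pin94}. We need neither.

In place of the covering, the union bound, the tail bound for the Lipschitz
constant and the optimization of the radius, we use one inequality that holds for
every sample, namely
\begin{align*}
\mathbf 1_E\le V+(VT^n)^{\frac1{n+1}}.
\end{align*}
Here $V$ is the fraction of the convex hull of $\Omega$ on which the error is at
least $3\epsilon/4$, and $T$ is a rescaled Lipschitz constant. Since $\bE V\le q$
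and $\bE T=s$, Eq.~(\ref{eq:main}) is H\"older's inequality.

This step is also what lets us dispense with the Bennett-type inequality. It does
not incur the factor $2$ in the covering estimate, so that $\epsilon/4$, instead of
$\epsilon/2$, suffices for the oscillation of the error. The pointwise tail bound
$q$ is therefore needed only at level $3\epsilon/4$, instead of $\epsilon/2$, and
at that level plain symmetrization proves it.

\section{Conclusion and Future Work}

We have derived the uniform convergence of bounded operator-valued Fourier features
from a two-point convexity inequality and the scaling of volume, and we have
corrected the bound for very small sets. The cosine enters only through being
bounded by $1$ and $1$-Lipschitz, so that the proof applies unchanged to other
features with these two properties. We have not treated unbounded feature maps,
such as those of \citep{BDH16}. For them only the pointwise step would have to be
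replaced.

\appendix
\section{Proofs of the Main Results}
\label{section:proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:measure}}]
Consider the usual trace measure $\theta(B)=\sum_j\la\e_j,\mu(B)\e_j\ra$. It is a
sum of positive measures, and its mass $\tr k(0)$ is finite and nonzero.
Integrating the bounded function $e^{-i\la\omega,x\ra}$ term by term shows that the
Fourier transform of $\theta$ is $\tr k$. This is integrable, so by Fourier
inversion $\theta$ has the continuous nonnegative density $\mu_{\tr}$. Hence $\rho$
is a probability density. The inequality in Eq.~(\ref{eq:trace}) is immediate from
the definition of $\mu_{\tr}$.

It remains to choose the density of $\mu$. By positivity,
$|\la\e_j,\mu(B)\e_l\ra|\le\theta(B)$, so these scalar measures have Lebesgue
densities $\mu_{jl}$. Outside one null set, the matrix $(\mu_{jl}(\omega))$ is
symmetric, has trace $\mu_{\tr}(\omega)$, and is positive semidefinite (test it on
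the countably many finitely supported rational vectors). Since
$\sum_{j,l}\mu_{jl}^2\le\sum_{j,l}\mu_{jj}\mu_{ll}=\mu_{\tr}^2$, it defines a
bounded positive operator $\mu(\omega)$ with that trace. On the null set, let
$\mu(\omega)$ be $\mu_{\tr}(\omega)$ times the orthogonal projection onto $\e_1$.
\end{proof}

For Theorem~\ref{theorem:uniform} we use one elementary inequality.

\begin{lemma}
\label{lemma:cosh}
Any two vectors $a,b$ in a real Hilbert space satisfy
\begin{align*}
\tfrac12\big(\cosh\|a+b\|+\cosh\|a-b\|\big)\le\cosh\|a\|\,\cosh\|b\|.
\end{align*}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma:cosh}}]
The function $\cosh\sqrt t=\sum_{m\ge0}t^m/(2m)!$ is convex on $[0,\infty)$. With
$c=\|a\|^2+\|b\|^2$, it follows that
$h\mapsto\frac12(\cosh\sqrt{c+h}+\cosh\sqrt{c-h})$ is nondecreasing on $[0,c]$. Its
value at $h=2|\la a,b\ra|$ is the left side, and its value at $h=2\|a\|\|b\|$ is
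the right side.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:uniform}}]
Write $f=\hat k_D-k$ and $d=\diam(\Omega)$. All norms of operators below are
Hilbert-Schmidt norms.

\medskip\noindent{\it Step 1: the error at a fixed point.} Fix $x\in\R^n$ and set
\begin{align*}
\tau=\log\left[1+\frac{M\epsilon}{2\sigma^2}\right],\qquad
\lambda=\frac{\tau}{2M},\qquad\text{so that}\qquad q=2e^{-D\lambda\epsilon/2}.
\end{align*}
Let $\xi_j=\cos\la\omega_j,x\ra\,\tilde\mu(\omega_j)$, let $(\xi_j')$ be an
independent copy of $(\xi_j)$, and put $Z_j=\lambda(\xi_j-\xi_j')$. The $Z_j$ are
independent, identically distributed and symmetric, with $\|Z_j\|\le\tau$ and
$\bE\|Z_j\|^2=2\lambda^2(\bE\|\xi_j\|^2-\|\bE\xi_j\|^2)\le2\lambda^2\sigma^2$.

Averaging $\sum_jZ_j$ over the copy gives $D\lambda f(x)$. Apply Jensen's
inequality to the convex function $\cosh\|\cdot\|$, and then
Lemma~\ref{lemma:cosh} to one symmetric summand at a time. This gives
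\begin{align}
\label{eq:product}
\bE\cosh\|D\lambda f(x)\|\le\bE\cosh\|Z_1+\dots+Z_D\|\le\big(\bE\cosh\|Z_1\|\big)^D.
\end{align}
For $0\le z\le\tau$ we have
\begin{align*}
\cosh z-1=\sum_{m\ge1}\frac{z^{2m}}{(2m)!}
\le\frac{z^2}{2\tau}\sum_{m\ge1}\frac{\tau^{2m-1}}{(2m-1)!}
\le\frac{z^2(e^\tau-1)}{2\tau}=\frac{z^2\epsilon}{8\lambda\sigma^2}.
\end{align*}
Thus $\bE\cosh\|Z_1\|\le1+\lambda\epsilon/4\le e^{\lambda\epsilon/4}$, and by
Markov's inequality
\begin{align}
\label{eq:pointwise}
\bP\big(\|f(x)\|\ge3\epsilon/4\big)
\le\frac{e^{D\lambda\epsilon/4}}{\cosh(3D\lambda\epsilon/4)}
\le2e^{-D\lambda\epsilon/2}=q.
\end{align}

\medskip\noindent{\it Step 2: from a fixed point to the supremum.} The convex hull
$C$ of $\Omega$ is compact and has diameter $d$. Let $\nu$ be the uniform
probability measure on $C$, with volume measured in the affine hull of $C$ (a point
mass if $d=0$). Since the cosine is $1$-Lipschitz, Eq.~(\ref{eq:kD}) shows that $f$
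is Lipschitz with constant
$L=\mb_1+\frac1D\sum_j\|\omega_j\|\,\|\tilde\mu(\omega_j)\|$. Define
\begin{align*}
V=\nu\{x\in C:\|f(x)\|\ge3\epsilon/4\},\qquad T=4Ld/\epsilon.
\end{align*}
Then $\bE V\le q$ by Fubini's theorem and Eq.~(\ref{eq:pointwise}), and $\bE T=s$
because $\bE L=2\mb_1$.

Suppose that $E$ occurs. By compactness, $\|f(x_0)\|\ge\epsilon$ at some
$x_0\in\Omega$. Put $t=1/\max\{1,T\}$. The set $(1-t)x_0+tC$ is contained in $C$
and has measure $t^{\dim C}\ge t^n$. Its points lie within distance $td$ of $x_0$,
so that $\|f\|\ge\epsilon-Ltd\ge3\epsilon/4$ on it. Hence $V\ge t^n$, which means
that $V=1$ if $T\le1$, and that $VT^n\ge1$ if $T>1$. For every sample, therefore,
\begin{align}
\label{eq:indicator}
\mathbf 1_E\le V+V^{\frac1{n+1}}T^{\frac n{n+1}}.
\end{align}
Taking expectations and using H\"older's inequality, we get Eq.~(\ref{eq:main}):
\begin{align*}
\bP(E)\le\bE V+(\bE V)^{\frac1{n+1}}(\bE T)^{\frac n{n+1}}\le q+(qs^n)^{\frac1{n+1}}.
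\end{align*}

\medskip\noindent{\it Step 3: the constant.} The right side of Eq.~(\ref{eq:minh})
equals
\begin{align*}
\big(q(s/n)^n\big)^{\frac1{n+1}}+(nqs^n)^{\frac1{n+1}}.
\end{align*}
If $s\ge nq$, this dominates the right side of Eq.~(\ref{eq:main}) term by term. If
$1\le s<nq$, its second term exceeds $1$. In both cases Eq.~(\ref{eq:minh})
follows.
\end{proof}

\begin{remark}
\label{remark:separable}
In Example~\ref{example:separable} we have $f(0)=0$ and $0\in\Omega$. On $E$ this
forces $\epsilon\le Ld$, that is $T\ge4$. The first term on the right of
Eq.~(\ref{eq:indicator}) is then not needed, and $\bP(E)\le(qs^n)^{1/(n+1)}$.
\end{remark}

\end{document}
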